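# Optimisation over the Efficient Set with Three Objectives: Linear Programmes Simulate Circuits in Quasi-polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the maximisation of a linear function over the non-dominated set can be written as one linear programme that serves every preference vector. We assume that there are at most three objectives and that the convex hull of the non-dominated set is a polytope whose vertices are rational, with encoding length at most $n$. The underlying problem may be linear, discrete or nonconvex. We prove that if a Boolean circuit of size $D$ solves the problem, then such a linear programme with $(n+D)^{O(\log(n+D))}$ inequalities exists. Conversely, a linear programme with $r$ inequalities yields a circuit of size $(n+r)^{O(1)}$. Both statements hold for all rational polytopes in $\mathbb R^3$. It follows that the convex upper image of a tri-objective perfect matching problem has a reformulation of quasi-polynomial size. It also follows that the hulls of the non-dominated sets of all tri-objective 0-1 programmes have such reformulations if and only if NP has circuits of quasi-polynomial size. We bound the size of the linear programme, not the time needed to find it.

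**Keywords:** Multi-objective optimisation, optimisation over the efficient set, extended formulation, circuit complexity, duality.

## 1. Introduction

A decision maker who has to implement one efficient solution can make the choice by maximising a preference function over the non-dominated set. This set is nonconvex even for linear problems, and it may have exponentially many vertices.

Liu and Ehrgott [15] ask whether linear programming alone is enough to solve the linear case. Their primal and dual algorithms do so through a sequence of linear programmes, whose length depends on the number of faces visited. They name nonconvex and discrete problems as the next challenge.

We consider a strong form of their question. Suppose that some method, of whatever kind, optimises quickly over the non-dominated set. Is there a single small linear programme that does the same work? For an unrestricted number of objectives the answer is no, because the perfect matching polytope admits fast optimisation but has no small reformulation [17].

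We show that for at most three objectives the answer is yes, up to a quasi-polynomial increase in size. We need only that the hull of the non-dominated set is a polytope with rational vertices of moderate encoding length. Nothing is assumed about the decision space.

Section 2 gives the definitions and the main theorem. Section 3 recalls the link with matrix factorisation and proves the easier direction. Earlier work is reviewed in Section 4. Section 5 proves an inequality for circuits, and Section 6 studies a function that lies between the primal and dual descriptions of a polytope. The two are combined in Section 7. Section 8 draws the consequences for multi-objective optimisation.

## 2. Preliminaries

Consider a multi-objective optimisation problem (MOP)

$$\min\{f(x):x\in\mathcal X\},\qquad f:\mathcal X\to\mathbb R^p. \tag{1}$$

Let $\mathcal Y=f(\mathcal X)$. The non-dominated set $\mathcal Y_N$ consists of those $y\in\mathcal Y$ for which no other point of $\mathcal Y$ is componentwise at most $y$. For a preference vector $\mu$, the problem of interest is

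$$\max\{\mu^Ty:y\in\mathcal Y_N\}. \tag{2}$$

This is linear optimisation over $\mathcal Q=\operatorname{conv}\mathcal Y_N$. We assume that $\mathcal Q$ is a nonempty polytope whose vertices are rational, each of encoding length at most $n$, where $n\ge2$. For feasible rational 0-1 programmes and bounded multi-objective linear programmes (MOLPs), this holds with $n$ polynomial in the input length.

**Definition 1.** A *reformulation* of size $r$ of a polytope $\mathcal Q$ is a system of $r$ linear inequalities and any number of equations whose solution set projects onto $\mathcal Q$. The least size is the extension complexity $\operatorname{xc}(\mathcal Q)$.

A reformulation solves (2) for every $\mu$ without any change to its constraints.

**Example 1.** For an MOLP with $p=2$, the polytope $\mathcal Q$ is cut from $\mathcal Y$ by the line through the two lexicographic optima, provided these differ. One extra inequality therefore suffices; compare [15, Section 5.1]. For general problems, listing the vertices of $\mathcal Q$ gives a reformulation whose size may be exponential in $n$.

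**Definition 2.** The *optimisation complexity* $\operatorname{oc}(\mathcal Q)$ is the least size of a Boolean circuit of fan-in two that returns a vertex maximising $\mu^Ty$ over $\mathcal Q$, for every integer $\mu$ with entries of at most $n^c$ bits.

Here $c$ is an absolute constant, large enough for the oracle algorithms used in Section 6. An algorithm that returns arbitrary optimal points can be made to return vertices by perturbing $\mu$ lexicographically.

**Theorem 1.** *Let $p\le3$, and let $\mathcal Q\subset\mathbb R^p$ be a polytope whose vertices are rational and have encoding length at most $n$.*

1. $\operatorname{xc}(\mathcal Q)\le N^{O(\log N)}$, *where* $N=n+\operatorname{oc}(\mathcal Q)$.
2. $\operatorname{oc}(\mathcal Q)\le(n+\operatorname{xc}(\mathcal Q))^{O(1)}$.

The new part is (1). By adding zero coordinates we may take $p=3$. Throughout, $C$ denotes an absolute constant that may change from line to line.

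## 3. Reformulations and Nonnegative Rank

### 3.1. *Slack matrices*

Fix a description $Ay\le b$ of $\mathcal Q$ with integer coefficients of $O(n)$ bits. Its slack matrix has a row for each vertex and a column for each inequality. The nonnegative rank of a matrix is the least number of nonnegative rank one matrices that sum to it. By Yannakakis' theorem [19], the nonnegative rank of the slack matrix differs from $\operatorname{xc}(\mathcal Q)$ by at most one.

We write $F\preceq G$ if $G-F$ is a nonnegative matrix of nonnegative rank $N^{O(\log N)}$. In such relations, products are entrywise and numbers stand for constant matrices. Nonnegative rank is subadditive, submultiplicative and unaffected by positive scalars. Moreover,

$$\pm F\preceq G\ \text{ and }\ \pm F'\preceq G'\quad\text{imply}\quad\pm FF'\preceq GG', \tag{3}$$

because $2(GG'-FF')=(G+F)(G'-F')+(G-F)(G'+F')$.

Every relation below is a nonnegative combination of $N^{O(\log N)}$ products, each with a bounded number of factors. In particular, no induction repeats a multiplication. The constant in the exponent therefore stays bounded.

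We describe partitions of a matrix by protocols. One player holds the row, the other holds the column, and they exchange messages. A protocol with $k$ bits partitions the matrix into at most $2^k$ submatrices, called its *leaves*. Relations that hold on the individual leaves can be added. The players' private computations need not be efficient.

### 3.2. *From linear programmes to circuits*

*Proof of Theorem 1(2).* We use the rounding argument of Rothvoß [16]. Take a nonnegative factorisation $b-Ay=Uw(y)$, valid at all vertices $y$, with $r\le\operatorname{xc}(\mathcal Q)+1$ terms. Scale it so that each coordinate of $w(y)$ has maximum one. The entries of $U$ are then at most $2^{O(n)}$.

Among the rows of $(A,b,U)$, choose a basis of maximum volume, indexed by $I$. Then $|I|\le r+4$, and by Cramer's rule every row is a combination of these rows with coefficients in $[-1,1]$. Round $U_I$ to a rational matrix $\bar U$ with entrywise error at most $\epsilon/r$, and put

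$$\mathcal Q'=\{y:\|b_I-A_Iy-\bar Uw\|_\infty\le\epsilon\text{ for some }w\in[0,1]^r\}.$$

Then $\mathcal Q\subseteq\mathcal Q'$. Points of $\mathcal Q'$ violate $Ay\le b$ by at most $2(r+4)\epsilon$, so by Hoffman's error bound they lie within $2^{O(n)}r\epsilon$ of $\mathcal Q$.

Perturb $\mu$ lexicographically so that only one optimal vertex remains. If $\log(1/\epsilon)$ is a sufficiently large polynomial in $n+r$, continued fractions recover this vertex from any maximiser over $\mathcal Q'$. Linear programming takes polynomial time, which gives the circuit. □

## 4. A Review of Related Results

Small reformulations in low dimension are known for special shapes, such as regular polygons [4]. General bounds are stated in terms of the number $k$ of vertices. Every polygon has extension complexity $O(k^{2/3})$ [18], and random polytopes of fixed dimension have extension complexity $\Theta(\sqrt k)$ [13].

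A counting argument gives integer polygons with $O(\log k)$-bit coordinates that need $\Omega(\sqrt{k/\log k})$ inequalities [5]. Hence the term $\operatorname{oc}(\mathcal Q)$ cannot be dropped from Theorem 1(1). We know of no earlier upper bound in terms of the cost of optimisation, even for polygons.

Linear programmes can evaluate circuits on 0-1 inputs [2], but this does not describe a convex hull. The closest results are due to Hrubeš. He considers the matrix of Hamming distances between the accepted and rejected inputs of a Boolean function. After subtraction of 1, its nonnegative rank is bounded in terms of formula size [8]. After subtraction of a sufficiently small $\epsilon>0$, it is bounded in terms of circuit size [9]. We need a constant $\epsilon$ for circuits, and Proposition 1 provides it.

The idea behind Proposition 1 is to stop errors from accumulating by attaching a low-degree encoding to each stage of a computation. It comes from the no-signalling proofs of Kalai, Raz and Rothblum [11], which were applied to linear programming in [10].

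On the geometric side, the reuse of factors between distant patches appears in [13, 18]. Our tiles play a role similar to the Macbeath regions in [1]. The function $h$ of Section 6 is a partial Legendre transform, halfway between the primal and dual images of geometric duality [7].

## 5. An Inequality for Circuits

In this section, rows and columns are indexed by strings $\sigma,\sigma'\in\{0,1\}^m$, and $H$ is the matrix of their Hamming distances. For a function $g$, let $[g]$ be the 0-1 matrix indicating $g(\sigma)\ne g(\sigma')$. A circuit is *small* if it has $N^{O(1)}$ gates, counting inputs.

**Proposition 1.** *If a small circuit computes $g:\{0,1\}^m\to\{0,1\}$, then $[g]\preceq2H$.*

*Proof.* Let $g_0,\dots,g_{D-1}$ be the gates in topological order, inputs first, padded so that $D=2^d\ge2$. Choose a finite field $\mathbb F$ with $8dD\le|\mathbb F|\le16dD$.

Suppose that an entrywise inequality depends only on the values of three $\mathbb F$-valued functions at $\sigma$ and $\sigma'$. The difference of its two sides has at most $|\mathbb F|^3$ distinct rows, so the inequality also holds with $\preceq$. We shall combine $D^{O(1)}|\mathbb F|^d$ inequalities of this kind.

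Fix $k\le D$ and $r\in\mathbb F^d$. Define functions $F_E$ for the dyadic blocks $E\subseteq\{0,\dots,D-1\}$ as follows. Put $F_{\{i\}}=g_i$ if $i<k$, and $F_{\{i\}}=0$ otherwise. If $E$ has length $2^l$ and halves $E',E''$, put $F_E=F_{E'}+r_lF_{E''}$. Write $F_{k,r}$ for the function of the whole block, and let

$$\Theta_k=\mathbb E_r[F_{k,r}],$$

where $\mathbb E_r$ is the average over $r$.

Let $i<k$, and let $E_0\subset\dots\subset E_d$ be the blocks containing $i$. Fix $r_1,\dots,r_{l-1}$. If $F_{E_{l-1}}$ differs at $\sigma$ and $\sigma'$, then at most one value of $r_l$ makes $F_{E_l}$ agree. Hence

$$\mathbb E_{r_l}[g_i](1-[F_{E_l}])\preceq[g_i](1-[F_{E_{l-1}}])+[g_i]/|\mathbb F|.$$

This inequality involves only $g_i$ and the functions of the two halves of $E_l$. Averaging and summing over $l$ gives

$$\mathbb E_r[g_i](1-[F_{k,r}])\preceq[g_i]/(8D). \tag{4}$$

Since $[g_i][F_{k,r}]\preceq[F_{k,r}]$, it follows that

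$$[g_i]\preceq\tfrac87\Theta_k. \tag{5}$$

The function $F_{k+1,r}$ is $F_{k,r}$ plus a constant multiple of $g_k$. For an input gate this gives $\Theta_{k+1}\preceq\Theta_k+[g_k]$, so $\Theta_m\preceq H$. For a gate with predecessors $g_i,g_{i'}$ it gives

$$[F_{k+1,r}]\preceq[F_{k,r}]+([g_i]+[g_{i'}])(1-[F_{k,r}]).$$

By (4) and (5), $\Theta_{k+1}\preceq(1+\frac{2}{7D})\Theta_k$. Therefore $[g]\preceq\frac87e^{2/7}H\preceq2H$. □

**Proposition 2.** *If a small circuit computes the numerator and denominator of a number $w(\sigma)\in[-1,1]$, then $\pm(w(\sigma)-w(\sigma'))\preceq CH$.*

*Proof.* Replacing $w$ by $(w+1)/2$, assume $0\le w\le1$. Scale numerator and denominator by a power of two, so that $w=w_1/w_2$ with $1\le w_2<2$. Proposition 1, applied to each binary digit, gives $\pm(w_l(\sigma)-w_l(\sigma'))\preceq4H$ for $l=1,2$. The claim follows from (3) and the identity

$$w(\sigma)-w(\sigma')=\frac{w_1(\sigma)-w_1(\sigma')-w(\sigma')\big(w_2(\sigma)-w_2(\sigma')\big)}{w_2(\sigma)}.\qquad\square$$

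## 6. The Primal-Dual Function

Divide the inequalities of $\mathcal Q$ into six classes, according to the position and sign of one nonzero coefficient. It suffices to factorise the slack matrix of each class. After permuting and reflecting coordinates, the inequalities of a class have the form

$$S(y,v):=y_3-v_1y_1-v_2y_2-v_3\ge0.$$

From now on, $y$ is a vertex and $v$ is one of these inequalities. Our aim is to prove $S\succeq0$. Let $M=2^{O(n)}$ be a power of two that exceeds the absolute values of all coordinates, and the least common denominator, of each $y$ and each $v$.

### 6.1. *Properties of the function*

For $(s,t)\in\mathbb R^2$ define

$$h(s,t)=\min_{x\in\mathcal Q}\big(x_3-tx_2+M|s-x_1|\big).$$

Thus $s$ is a target for the first objective and $t$ is a price for the second. The function $h$ is convex in $s$, concave in $t$, and $M$-Lipschitz in each variable.

Evaluating $h$ requires two linear optimisations over $\mathcal Q$ intersected with a halfspace. Optimisation and separation are polynomially equivalent for rational polyhedra [6, Theorem 6.4.9]. Hence a small circuit evaluates $h$ exactly at points with $O(n)$ bits.

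Put

$$A_y(t)=y_3-ty_2-h(y_1,t),\qquad B_v(s)=h(s,v_2)-v_1s-v_3.$$

Both functions are convex and nonnegative on $\mathbb R$. For $A_y$, take $x=y$ in the minimum. For $B_v$, use the validity of $v$ and $|v_1|\le M$. Moreover,

$$S(y,v)=A_y(v_2)+B_v(y_1).$$

This splitting into two functions of one variable is where $p=3$ enters. Exchanging $s$ with $t$ and $h$ with $-h$ exchanges the roles of $y$ and $v$.

For $z=(s,t)$ define the second differences

$$\varphi(z;\alpha)=h(s+\alpha,t)+h(s-\alpha,t)-2h(z),$$
$$\psi(z;\beta)=2h(z)-h(s,t+\beta)-h(s,t-\beta).$$

They are nonnegative and convex in their last argument, and they vanish when it is zero. Consequently

$$\varphi(z;\theta\alpha)\le\theta\varphi(z;\alpha),\qquad\psi(z;\theta\beta)\le\theta\psi(z;\beta)\qquad(0\le\theta\le1). \tag{6}$$

Fix an accuracy $\delta>0$. Let $a(z)$ and $b(z)$ be the largest numbers in $(0,M]$ with $\varphi(z;a(z))\le\delta$ and $\psi(z;b(z))\le\delta$. Both are at least $\min\{M,\delta/(2M)\}$. We call a function *bi-affine* if it is affine in each variable separately.

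**Proposition 3.** *Let $z=(s,t)$, $a=a(z)$ and $b=b(z)$.*

1. *There is a bi-affine $q$ with $|h-q|\le4\delta$ on $[s-a,s+a]\times[t-b,t+b]$.*
2. *If $z'=(s',t')$ satisfies $|s'-s|\le a/64$ and $|t'-t|\le b/64$, then $a(z')/a$ and $b(z')/b$ lie in $[1/32,32]$.*
3. *Suppose that $t=v_2$, that $\vartheta\ge\delta$, and that $B_v(s),B_v(s')\le\vartheta$. Put $\omega=1+|s'-s|/a$. Then $b(s',t)\ge b\delta/(C\vartheta\omega)$.*

*Proof.* (1) Expanding the terms shows that

$$\sum_\pm\varphi\big((s,t\pm\beta);\alpha\big)+\sum_\pm\psi\big((s\pm\alpha,t);\beta\big)=2\varphi(z;\alpha)+2\psi(z;\beta).$$

All terms are nonnegative. For $\alpha\le a$ and $\beta\le b$, each term on the left is therefore at most $4\delta$.

A convex function on an interval differs from its chord by at most its central second difference. So within the box, $h$ lies at most $4\delta$ below each horizontal chord and at most $4\delta$ above each vertical chord. The bi-affine interpolant at the four corners has the required property.

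(2) Part (1) gives $\varphi(z';a/2)\le16\delta$, so $a(z')\ge a/32$ by (6). Likewise $b(z')\ge b/32$. It follows that $|s-s'|\le a(z')/2$ and $|t-t'|\le b(z')/2$. The same argument therefore applies with $z$ and $z'$ exchanged.

(3) Let $e=h-q$. By convexity in the first variable and part (1), $e(s',t\pm b)\ge-C\delta\omega$.

The affine function $B_v-e(\cdot,t)$ is at least $-4\delta$ at $s\pm a$ and at most $\vartheta+4\delta$ at $s$. Its value at $s'$ is thus at least $-C\vartheta\omega$, which gives $e(s',t)\le C\vartheta\omega$.

Hence $\psi((s',t);b)\le C\vartheta\omega$, and (6) completes the proof. □

### 6.2. *Tiles and local coordinates*

A *dyadic interval* has the form $[k\alpha,(k+1)\alpha)$, where $\alpha$ is a power of two and $k\in\mathbb Z$ is its *index*. A *dyadic box* is a product of two dyadic intervals. Its *shape* is its pair of side lengths.

**Proposition 4.** *The square $[-M,M)^2$ has a partition into dyadic boxes, called tiles, such that every point $z$ in a tile of shape $(\alpha,\beta)$ satisfies*

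$$2\alpha\le a(z)\le C\alpha,\qquad2\beta\le b(z)\le C\beta. \tag{7}$$

*If $z$ and $\delta$ have $O(n)$ bits, a small circuit finds the tile containing $z$.*

*Proof.* Call a dyadic box of shape $(\alpha,\beta)$ admissible if, at its lower left corner, both $a/\alpha$ and $b/\beta$ lie in $[2^6,2^{17})$.

Every $z$ lies in an admissible box. Indeed, choose the shape for which the two ratios at $z$ lie in $[2^{11},2^{12})$, and apply Proposition 3(2). By the same proposition, the ratios lie in $[2,2^{22})$ throughout an admissible box. Corresponding sides of two intersecting admissible boxes therefore differ by a factor of at most $2^{21}$.

Given $z$, take the admissible box containing it whose shape is lexicographically least. Divide both side lengths by $2^{21}$. The tile of $z$ is the dyadic box of this smaller shape that contains $z$.

An admissible box that meets this tile is at least as large in both directions, and so contains it. All points of the tile thus lie in the same admissible boxes and are assigned the same tile. This proves the partition property and (7).

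To find the tile, check the $O(n^2)$ possible shapes. Each check needs a bounded number of values of $h$. □

Let $\tau=I\times J$ be a tile with lower left corner $(s_0,t_0)$ and shape $(\alpha,\beta)$. The *local coordinates* of $(s,t)$ are $((s-s_0)/\alpha,(t-t_0)/\beta)$. Let $q_\tau$ be the bi-affine interpolant of $h$ at the corners of $\tau$, and let $e_\tau=h-q_\tau$.

By Proposition 3(1) and (7), $|e_\tau|\le C\delta$ on the concentric box with tripled sides. Since $e_\tau$ is convex in one variable and concave in the other, it is $C\delta$-Lipschitz on $\tau$ in local coordinates.

Let $(\xi,\eta)$ be the local coordinates of $(y_1,v_2)$. Define $\tilde A_y$ and $\tilde B_v$ like $A_y$ and $B_v$, with $q_\tau$ in place of $h$. These two functions are affine. Put

$$u_\tau(y)=\big(1-\xi,\ \xi,\ \tilde A_y(t_0)/\delta,\ \tilde A_y(t_0+\beta)/\delta\big),$$
$$w_\tau(v)=\big(\tilde B_v(s_0)/\delta,\ \tilde B_v(s_0+\alpha)/\delta,\ 1-\eta,\ \eta\big).$$

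Then, for all $y\in\mathbb R^3$,

$$S(y,v)=\tilde A_y(v_2)+\tilde B_v(y_1)=\delta\langle u_\tau(y),w_\tau(v)\rangle. \tag{8}$$

We have $u_\tau(y)=F_\tau(1,y)$ for an invertible rational $4\times4$ matrix $F_\tau$, which a small circuit computes from $\tau$.

**Definition 3.** A vertex $y$ *fits* $\tau$ if $y_1\in I$ and $A_y\le4\delta$ somewhere on $J$. An inequality $v$ *fits* $\tau$ if $v_2\in J$ and $B_v\le4\delta$ somewhere on $I$.

If $y$ fits $\tau$, then the affine function $\tilde A_y$ is at least $-C\delta$ on the tripled interval, and at most $C\delta$ somewhere on $J$. Hence

$$\|u_\tau(y)\|_\infty\le C\qquad\text{and}\qquad A_y\le C\delta\text{ on }J. \tag{9}$$

The corresponding bounds hold for $w_\tau(v)$ and $B_v$ if $v$ fits $\tau$.

## 7. From Circuits to Linear Programmes

We use a decreasing sequence of accuracies. At each accuracy, a primal player holding $y$ and a dual player holding $v$ try to identify the tile containing $(y_1,v_2)$. Their messages are short, so they may disagree. We shall pay for each disagreement with slack found at a coarser accuracy.

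Let $C_0$ be a sufficiently large absolute constant, and let $\Lambda$ be the least power of two with $\Lambda\ge C_0(n+\log\Lambda)^7$ and $\Lambda\ge2$. Then $\Lambda=n^{O(1)}$. The constants $C$ do not depend on $C_0$.

*Level* $j$ uses the accuracy $\delta_j=8M^2\Lambda^{-j}$. The last level $\ell$ is the first one with $\delta_\ell\le1/(\Lambda M^2)$. Over all levels, tiles have $K\le C(n+\log\Lambda)^2$ possible shapes. We encode tiles by strings of $m\le C(n+\log\Lambda)$ bits.

### 7.1. *Locating a tile*

All residues below are taken modulo $R=\Lambda^9$.

---

**Algorithm 1.** Test at level $j$ for the shape $\kappa=(\alpha,\beta)$.

1. The dual player forms the interval $\Gamma=\{s\in[-M,M]:B_v(s)\le\Lambda^2\delta_j\}$. He rejects if its length $|\Gamma|$ is less than $\alpha$. Otherwise he announces the power of two $\lambda$ with $4\lambda\le|\Gamma|<8\lambda$.
2. The primal player announces the residues of $\lfloor y_1/\lambda\rfloor$ and $\lfloor y_1/\alpha\rfloor$.
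3. The dual player finds the dyadic interval of length $\lambda$ that meets $\Gamma$ and whose index has the first residue. He rejects if there is none. His *anchor* $\gamma$ is an endpoint of $\Gamma$ nearest to the midpoint of that interval.
4. Among the dyadic intervals of length $\alpha$ whose index has the second residue, he takes one nearest to $\gamma$ and calls it $I$. His *label* is $\sigma'=I\times J$, where $J$ is the dyadic interval of length $\beta$ containing $v_2$. He rejects unless $\sigma'$ is a tile of level $j$ and $v$ fits it.
5. Steps 1–4 are repeated with the roles exchanged, giving a primal label $\sigma$. The test *passes* if neither player has rejected.

---

The test uses $O(\log\Lambda)$ bits. On each passing leaf, $\sigma$ depends only on $y$ and $\sigma'$ only on $v$.

Define three matrices $P_{j,\kappa}$, $H_{j,\kappa}$ and $S_{j,\kappa}$ that vanish where the test fails. Where it passes, their entries are

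$$1,\qquad H(\sigma,\sigma'),\qquad\delta_j\langle u_\sigma(y),w_{\sigma'}(v)\rangle,$$

respectively. Let $P_j,H_j,S_j$ be their sums over the $K$ shapes. By (3) and (9),

$$0\preceq H_j\preceq Km,\qquad\pm S_j\preceq CK\delta_j. \tag{10}$$

At level 0 we have $a=b=M$ everywhere. There is then a bounded number of tiles, all of one shape, and the residues identify them. Also $A_y,B_v\le\delta_0$ on $[-M,M]$. By (8),

$$P_0=1,\qquad H_0=0,\qquad S_0=S. \tag{11}$$

### 7.2. *Comparing consecutive levels*

Fix a passing leaf of a test at level $j$, and a neighbouring level $i=j\pm1$. We continue the protocol in two stages. We do not assume that the labels $\sigma$ and $\sigma'$ are equal.

**First stage.** The players announce $u_\sigma(y)$ and $w_{\sigma'}(v)$, rounded down to multiples of $\rho=\Lambda^{-8}$.

Let $\xi$ be the local coordinate of $y_1$ in $\sigma$, and let $\eta$ be that of $v_2$ in $\sigma'$. Let

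$$z=(y_1,\tilde t)\in\sigma,\qquad z'=(\tilde s,v_2)\in\sigma'$$

be the points with local coordinates $(\xi,\eta)$ in the two labels. The announced values determine a dyadic sub-box of $\sigma$ that contains $z$ and whose sides are $\rho$ times those of $\sigma$. Let $\bar z$ be its lower left corner, and let $\tau$ be the tile of level $i$ containing $\bar z$. Define $\bar z'$ and $\tau'$ from $\sigma'$ in the same way.

By (6) and (7), each side of $\tau$ is at least $1/(C\Lambda)$ times the corresponding side of $\sigma$. Hence

$$\text{each side of }\tau\text{ is at least }\Lambda^6\text{ times that of the sub-box.} \tag{12}$$

In particular $z\in\tau$, and similarly $z'\in\tau'$.

The primal player now announces a *signature*. It contains the shape of $\tau$. If $i=j+1$, it also contains $\lfloor e_\sigma(\bar z)/\delta_i\rfloor$ and the integer parts of the entries of

$$T=F_\sigma F_\tau^{-1}.$$

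The dual player announces the corresponding signature for $\sigma',\tau'$ and $T'$. Finally, they announce whether $y$ fits $\tau$ and whether $v$ fits $\tau'$.

These messages have $O(\log\Lambda)$ bits. Only the bound for $T$ needs an argument. On the sub-box, $q_\sigma$ and $q_\tau$ are both within $C\delta_j$ of $h$. The sides of $\tau$ are at most $C$ times those of $\sigma$. So the bi-affine function $q_\sigma-q_\tau$ is bounded by $\Lambda^{O(1)}\delta_j$ on the smallest box containing both tiles. It follows that $\|u_\sigma(x)\|_\infty\le\Lambda^{O(1)}$ for all $x\in\mathbb R^3$ with $u_\tau(x)\in[0,1]^4$. Since $u_\tau$ takes every value whose first two entries sum to one, the entries of $T$ are bounded by $\Lambda^{O(1)}$.

A leaf of this stage is of one of three kinds.

- It is *bad* if the signatures differ.
- It is an *exit* if they agree, but $y$ does not fit $\tau$ or $v$ does not fit $\tau'$.
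- Otherwise it *continues with shape* $\kappa^*$, the common shape of $\tau$ and $\tau'$.

**Second stage.** For a given shape $\kappa=(\alpha,\beta)$, the players run the test at level $i$. They then announce further signatures. For the primal player these are the residues of $\lfloor\bar z_1/\lambda\rfloor$ and $\lfloor\bar z_1/\alpha\rfloor$, together with the corresponding residues for the second coordinate. The dual player uses $\bar z'$. Lengths that were not announced because of a rejection are omitted.

A leaf is now bad if any signatures differ. On each leaf, both players obtain a given signature bit by applying the same small circuit to their labels. Proposition 1 therefore gives

$$1\preceq2H(\sigma,\sigma')\qquad\text{on every bad leaf of either stage.} \tag{13}$$

**Proposition 5.** *On a leaf of the second stage that is not bad, the test at level $i$ passes if and only if the first stage continues with shape $\kappa^*=\kappa$. In that case the labels of the test are $\tau$ and $\tau'$.*

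*Proof.* Write $\kappa^*=(\alpha^*,\beta^*)$ for the common shape of $\tau$ and $\tau'$. The functions $a$ and $b$ refer to level $i$. We follow the dual player, assuming first that he does not reject in Step 1.

By (9), $\Gamma$ contains the first side of $\sigma'$, and in particular it contains $\tilde s$. So $\lambda$ exceeds the width of the sub-box. As the signatures agree, $\lfloor\tilde s/\lambda\rfloor$ has the residue announced in Step 2. Step 3 therefore finds the interval containing $\tilde s$.

Let $d$ be the distance from $\tilde s$ to the nearer endpoint of $\Gamma$. Either the anchor is that endpoint, or $\tilde s$ lies within $|\Gamma|/8$ of the centre of $\Gamma$. In both cases $|\tilde s-\gamma|\le2d$. Moreover $\varphi(z';d)\le2\Lambda^2\delta_i$, so $d\le2\Lambda^2a(z')$ by (6). Using (7), we obtain

$$|\tilde s-\gamma|\le C\Lambda^2\alpha^*. \tag{14}$$

Suppose that $\alpha\ge\alpha^*/\Lambda^6$. By (12) and the agreement of the signatures, $\lfloor\tilde s/\alpha\rfloor$ has the announced residue. By (14), $|\tilde s-\gamma|\le C\Lambda^8\alpha<(R/2-1)\alpha$. Step 4 therefore selects the interval containing $\tilde s$, and the dual label contains $z'$. It is a tile exactly when $\kappa=\kappa^*$, and it then equals $\tau'$. The symmetric statement holds for the primal label if $\beta\ge\beta^*/\Lambda^6$.

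Suppose instead that $\alpha<\alpha^*/\Lambda^6$ and $\beta<\beta^*/\Lambda^6$, and that the dual player accepts a label $I\times J$. Take $s'\in I$. Then

$$|s'-\tilde s|\le R\alpha+C\Lambda^2\alpha^*\le C\Lambda^3a(z').$$

Also $B_v(s'),B_v(\tilde s)\le\Lambda^2\delta_i$. Proposition 3(3) gives $b(s',v_2)\ge b(z')/(C\Lambda^5)$. By (7), $\beta\ge\beta^*/(C\Lambda^5)$, which is a contradiction.

A passing test therefore has $\kappa=\kappa^*$ and labels $\tau,\tau'$, which $y$ and $v$ fit. Conversely, suppose that $\kappa=\kappa^*$ and both fit. Then (9) excludes rejection in Step 1, and the argument above shows that the test passes. □

For $j<\ell$, let $E_j$ be the sum, over all tests at level $j$, of the indicator matrices of the exits towards level $j+1$. Then $E_j\succeq0$.

**Proposition 6.** *There is an absolute constant $C_1\ge1$ such that, for $j<\ell$,*

$$\pm(P_j-P_{j+1})\preceq E_j+C_1K(H_j+H_{j+1}), \tag{15}$$
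$$P_jH_{j+1}\preceq C_1KmH_j, \tag{16}$$
$$S_j-P_jS_{j+1}\succeq\delta_{j+1}E_j-C_1K\delta_jH_j. \tag{17}$$

*Proof.* We argue on one passing leaf at level $j$, writing $H=H(\sigma,\sigma')$, and then add over leaves and tests. Let $G_\kappa$ indicate that the first stage continues with shape $\kappa$.

*Relation (15).* The matrix $P_{i,\kappa}-G_\kappa$ is constant on each leaf of the second stage, with value $0$ or $\pm1$. By Proposition 5 it vanishes unless the leaf is bad. Hence $\pm(P_{i,\kappa}-G_\kappa)\preceq2H$ by (13). The indicator of the bad leaves of the first stage obeys the same bound. For $i=j+1$ this yields

$$\pm(P_j-E_j-P_jP_{j+1})\preceq CKH_j.$$

Towards a coarser level there are no exits, because (9) gives $A_y(\tilde t),B_v(\tilde s)\le C\delta_j\le4\delta_{j-1}$. Starting from level $j+1$ therefore gives

$$\pm(P_{j+1}-P_jP_{j+1})\preceq CKH_{j+1}.$$

These two relations imply (15).

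*Relation (16).* On a bad leaf, $H_{j+1,\kappa}\preceq m\preceq2mH$. On any other leaf, $H_{j+1,\kappa}$ is zero or equals $H(\tau,\tau')$. Proposition 1, applied to each bit of $\tau$, gives $H(\tau,\tau')\preceq2mH$. Summing over $\kappa$ proves (16).

*Relation (17).* Let $V=\delta_j\langle u_\sigma(y),w_{\sigma'}(v)\rangle$. On bad leaves of the first stage, $V\succeq-C\delta_j\succeq-2C\delta_jH$.

On an exit, we use the identity

$$V=A_y(\tilde t)+B_v(\tilde s)+e_\sigma(z)-e_{\sigma'}(z').$$

The first two terms are nonnegative, and one of them exceeds $4\delta_{j+1}$. The agreement of the signatures and the Lipschitz bound give

$$|e_\sigma(z)-e_{\sigma'}(z')|\le\delta_{j+1}+C\rho\delta_j\le2\delta_{j+1}.$$

Thus $V\ge2\delta_{j+1}$ entrywise.

On this exit, $u_\sigma(y)$ lies in a fixed cube of side $\rho$. Replacing it by a corner of the cube changes $V$ by at most $C\rho\delta_j\le\delta_{j+1}$. Writing $u_\sigma(y)$ as a convex combination of the corners shows that $V-\delta_{j+1}$ has nonnegative rank at most 16 there.

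It remains to bound $G_\kappa V-S_{j+1,\kappa}$ for each $\kappa$. On bad leaves of the second stage it is $\succeq-C\delta_jH$, by (9) and (13). On the other leaves it vanishes unless the test passes, in which case the labels are $\tau$ and $\tau'$.

In that case $u_\sigma(y)=Tu_\tau(y)$. By (8) and linearity, $\delta_{j+1}\langle u,w_{\tau'}(v)\rangle=\delta_j\langle T'u,w_{\sigma'}(v)\rangle$ for every $u\in\mathbb R^4$. Therefore

$$V-S_{j+1,\kappa}=\delta_j\big\langle(T-T')u_\tau(y),\,w_{\sigma'}(v)\big\rangle.$$

The integer parts of $T$ and $T'$ agree. Applying Proposition 2 to their fractional parts, and then (3) and (9), shows that this expression is $\succeq-C\delta_jH$. Adding all contributions proves (17). □

At the last level, rationality makes the estimate exact.

**Proposition 7.** $S_\ell\succeq-C\delta_\ell H_\ell$.

*Proof.* Let $C_2$ be the constant in (9). For a tile $\sigma$ of level $\ell$, let $U_\sigma$ be the span of the vectors $F_\sigma k$ with $k\in\mathbb Z^4$ and $\|F_\sigma k\|_\infty\le C_2M$. If $y$ fits $\sigma$, then clearing denominators shows that $u_\sigma(y)\in U_\sigma$.

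If $v$ fits $\sigma$, then for each such $k$,

$$\delta_\ell\langle F_\sigma k,w_\sigma(v)\rangle=\langle k,(-v_3,-v_1,-v_2,1)\rangle.$$

This number has denominator at most $M$ and absolute value at most $CM\delta_\ell<1/M$. It is therefore zero, and $w_\sigma(v)\perp U_\sigma$.

A basis of $U_\sigma$ is found by repeatedly seeking such a vector outside the span of those already found. This takes a bounded number of integer programmes in four variables, each solvable in polynomial time [14]. Hence a small circuit computes the orthogonal projector $\Pi_\sigma$ onto $U_\sigma$. Its entries lie in $[-1,1]$.

On a passing leaf,

$$\langle u_\sigma(y),w_{\sigma'}(v)\rangle=\big\langle(\Pi_\sigma-\Pi_{\sigma'})u_\sigma(y),\,w_{\sigma'}(v)\big\rangle.$$

Proposition 2, together with (3) and (9), gives the claim. □

### 7.3. *Summing over the levels*

*Proof of Theorem 1(1).* Put

$$Z_j=\sum_{i<j}E_i+2C_1K\sum_{i\le j}H_i.$$

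By (11) and (15), $Z_0=0$ and $\pm(1-P_j)\preceq Z_j$. Multiplying this relation by those in (10) gives

$$(1-P_j)H_{j+1}\preceq KmZ_j,\qquad(1-P_j)S_{j+1}\preceq CK\delta_{j+1}Z_j. \tag{18}$$

From here on we only form nonnegative linear combinations of relations.

By (16) and (18), $H_{j+1}\preceq CKmZ_j$. With $L=CK^2m$ for a suitable $C$, we obtain

$$H_{j+1}\preceq LZ_j,\qquad Z_{j+1}\preceq LZ_j+E_j.$$

Consequently $Z_j\preceq\sum_{i<j}L^{j-1-i}E_i$. Since $\Lambda\ge2L$, summing a geometric series gives

$$\sum_{j<\ell}\delta_{j+1}Z_j\preceq\frac2\Lambda\sum_{i<\ell}\delta_{i+1}E_i. \tag{19}$$

Now write $S=\sum_{j<\ell}(S_j-S_{j+1})+S_\ell$. Using (17), (18), Proposition 7 and $H_{j+1}\preceq LZ_j$, and then (19), we find

$$S\succeq\sum_{j<\ell}\delta_{j+1}E_j-CKL\sum_{j<\ell}\delta_{j+1}Z_j\succeq\Big(1-\frac{2CKL}{\Lambda}\Big)\sum_{j<\ell}\delta_{j+1}E_j.$$

Since $KL\le C(n+\log\Lambda)^7$, the factor in brackets is nonnegative when $C_0$ is large enough. Thus $S\succeq0$. Joining the six classes of inequalities and applying Yannakakis' theorem completes the proof. □

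## 8. Consequences for Multi-objective Optimisation

Here *quasi-polynomial* means $2^{(\log n)^{O(1)}}$, where $n$ now denotes the input length. A polynomial time algorithm gives circuits of polynomial size, so Theorem 1 has the following immediate consequence.

**Corollary 1.** *Consider a class of MOPs with $p\le3$ for which $\operatorname{conv}\mathcal Y_N$ is a polytope with rational vertices of polynomial encoding length. If (2) is solvable in polynomial time on this class, then $\operatorname{xc}(\operatorname{conv}\mathcal Y_N)\le n^{O(\log n)}$.*

The theorem also applies when only weighted sums can be minimised quickly.

**Corollary 2.** *Consider a class of MOPs with $p\le3$ and finite nonempty sets $\mathcal Y\subset\mathbb Z^p$ whose points have polynomial encoding length. Suppose that nonnegative weighted sums can be minimised in polynomial time. Then the convex upper image $\operatorname{conv}\mathcal Y+\mathbb R^p_{\geqq}$ is the upper image of an MOLP with $p$ objectives and $n^{O(\log n)}$ inequalities.*

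*Proof.* Intersect the convex upper image with a box of polynomial encoding length that contains $\mathcal Y$. By [6, Theorem 6.4.9], linear optimisation over the resulting polytope takes polynomial time. Apply Theorem 1, and use the coordinates of the projection as objectives. □

**Example 2.** Corollary 2 applies to perfect matching with three integer cost functions given in binary. The underlying matching polytope has exponential extension complexity [17].

**Example 3.** Consider $\min\{x:x\in\mathbb Z^3,\ \|x\|_2\le2^n\}$. By [3] and symmetry, its convex upper image has $\Theta(2^{3n/2})$ vertices. Weighted sums can be minimised in polynomial time [12]. Hence an MOLP with $n^{O(\log n)}$ inequalities has exactly this upper image.

Finally, we determine what it would take to settle whether small reformulations always exist.

**Theorem 2.** *The following statements are equivalent.*

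1. *Every language in NP has circuits of quasi-polynomial size.*
2. *For feasible 0-1 linear programmes with three objectives, $\operatorname{xc}(\operatorname{conv}\mathcal Y_N)$ is bounded by a quasi-polynomial in the input length.*

*Either statement implies a quasi-polynomial bound for feasible bounded MOLPs with three objectives.*

*Proof.* For both 0-1 programmes and MOLPs, an optimal vertex for (2) can be found in polynomial time with an oracle from the second level of the polynomial hierarchy. Under statement 1, every fixed level of the hierarchy has circuits of quasi-polynomial size, because the quantifiers can be removed one at a time. Theorem 1(1) gives statement 2 and the claim for MOLPs.

Conversely, let $\mathcal L$ be a language in NP, and view its words of length $n$ as integers in $[0,2^n)$. Encode a verifier and a multiplier by 0-1 constraints. This gives a programme of polynomial size whose outcomes are the points $(-k,k^2,0)$, where $k$ is a word of $\mathcal L$ or $k=2^n$. All these outcomes are non-dominated.

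For $0\le k<2^n$ and $\mu=(-2k,-1,0)$, the value of (2) is $k^2$ exactly when $k\in\mathcal L$. Statement 2 and Theorem 1(2) therefore give circuits of quasi-polynomial size for $\mathcal L$. □

In particular, a proof that $\operatorname{conv}\mathcal Y_N$ can have exponential extension complexity for tri-objective MOLPs would prove $\mathrm P\ne\mathrm{NP}$.

## 9. Conclusion

Suppose that there are at most three objectives and that the hull of the non-dominated set is a rational polytope. Then the smallest circuit and the smallest linear programme for (2) have quasi-polynomially related sizes, once the encoding length of the vertices is included. In this setting the gap between algorithms and reformulations is at most quasi-polynomial, whether the underlying problem is linear, discrete or nonconvex.

The result does not make (2) easy, and we have not bounded the time needed to construct the reformulation. We make no claim for four or more objectives, or for non-polyhedral hulls. Proposition 1 is the only source of superpolynomial growth in the proof, so a polynomial bound there would make the equivalence polynomial.

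## References

[1] Arya, S., da Fonseca, G. D., and Mount, D. M. (2017). Optimal approximate polytope membership. In *Proceedings of SODA 2017*, pages 270–288.

[2] Avis, D., Bremner, D., Tiwary, H. R., and Watanabe, O. (2019). Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265:22–39.

[3] Bárány, I. and Larman, D. G. (1998). The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312:167–181.

[4] Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205.

[5] Fiorini, S., Rothvoß, T., and Tiwary, H. R. (2012). Extended formulations for polygons. *Discrete & Computational Geometry*, 48:658–668.

[6] Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[7] Heyde, F. and Löhne, A. (2008). Geometric duality in multiple objective linear programming. *SIAM Journal on Optimization*, 19(2):836–845.

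[8] Hrubeš, P. (2012). On the nonnegative rank of distance matrices. *Information Processing Letters*, 112:457–461.

[9] Hrubeš, P. (2020). On ε-sensitive monotone computations. *Computational Complexity*, 29.

[10] Kalai, Y. T., Raz, R., and Regev, O. (2016). On the space complexity of linear programming with preprocessing. In *Proceedings of ITCS 2016*.

[11] Kalai, Y. T., Raz, R., and Rothblum, R. D. (2014). How to delegate computations: the power of no-signaling proofs. In *Proceedings of STOC 2014*, pages 485–494.

[12] Khachiyan, L. and Porkolab, L. (2000). Integer optimization on convex semialgebraic sets. *Discrete & Computational Geometry*, 23:207–224.

[13] Kwan, M., Sauermann, L., and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375. arXiv:2006.08836.

[14] Lenstra, H. W. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548.

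[15] Liu, Z. and Ehrgott, M. (2018). Primal and dual algorithms for optimization over the efficient set. *Optimization*, 67:1661–1686.

[16] Rothvoß, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268.

[17] Rothvoß, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6).

[18] Shitov, Y. (2014, revised 2020). Sublinear extensions of polygons. arXiv:1412.0728.

[19] Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.
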